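# Inadmissibility of Size-Controlled Heteroskedasticity Robust $t$-Tests in Low-Leverage Regressions with an Intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian linear model with unrestricted heteroskedasticity, a robust $t$-test can be made valid in finite samples by using its smallest size-controlling critical value. We show that the resulting test is inadmissible if the restriction leaves an intercept free, the level is below $2\Phi(-\sqrt3)\approx0.083$, and certain leverages are small. A critical value computed from the residuals is then strictly smaller with probability one, yet controls size under every form of heteroskedasticity. For large regular designs with a fixed number of regressors we go further. We construct a valid critical value that never exceeds the size-controlling one and whose null rejection probability is within any prescribed power of $1/n$ of the level, uniformly over variance ratios of order $n^{o(1)}$. At each of these variance patterns, every valid constant critical value falls short of the level by at least $n^{-1-o(1)}$.

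## 1 Introduction

Tests based on the standard errors of Eicker (1967) and White (1980), or on their modifications HC1–HC4, can overreject considerably when conventional critical values are used; see MacKinnon (2013) for a survey. Two kinds of remedy retain the test statistic.

The first estimates the correct critical value from the data. This idea goes back to Welch (1947) and Chernoff (1949), who developed series for problems with finitely many nuisance parameters. Rothenberg (1988) obtained the leading correction for the robust $t$-statistic, and Chu et al. (2021) and Hansen (2021) substitute estimated variances into its exact distribution. These methods carry no finite-sample guarantee.

The second remedy is due to Pötscher and Preinerstorfer (2021), henceforth PP. They use the smallest constant $C_\Diamond$ that controls size over all forms of heteroskedasticity, and they prove that it exists generically. Its value is known in the location model (Bakirov and Székely, 2005) and in a range of two-sample problems (Ibragimov and Müller, 2016). The resulting test is valid, but it is conservative away from the worst case. [Exact tests can also be built from other statistics, as in Halkiewicz (2026). We do not pursue that route.]

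Is this conservativeness the price of validity? PP suggest that it is. Replying to Hansen in their Appendix G, they remark that a valid data-dependent critical value must either equal $C_\Diamond$ almost surely or exceed it with positive probability. The remark is correct if the size is attained at a positive definite covariance matrix. We show that it fails in a wide class of ordinary regressions.

Our results concern Gaussian errors, levels below $2\Phi(-\sqrt3)$, and a single restriction that leaves an intercept free. Theorem 4.1 shows that, if the leverages defined in Section 2 are small, there is a valid critical value that is almost surely *strictly below* $C_\Diamond$. It gives higher power at every alternative and a shorter confidence interval in almost every sample. Theorem 5.1 shows that in large regular designs the two remedies can be combined. A Welch-type series, taken to any order and suitably truncated, is valid under all heteroskedasticity, never exceeds $C_\Diamond$, and is exact to that order unless the variance ratio is extreme. The theorems of PP, which concern constant critical values, are unaffected.

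Tests whose size is approached only at a boundary have been enlarged before, notably by Berger (1989) for linear inequalities and by Guggenberger, Kleibergen and Mavroeidis (2019) for the subvector Anderson–Rubin test. In the classical Behrens–Fisher problem with unequal sample sizes, the critical value of Banerjee (1961) improves on the constant one of Mickey and Brown (1966). The general methods of Berger and Boos (1994) and McCloskey (2017) spend part of the level or add a size correction, so they need not stay below the constant critical value.

The difficulty in our problem is that there are $n$ unknown variances, the numerator and denominator of the statistic are dependent, and the least favorable variances are unknown. Our main tool is a lower bound on the unused part of the level which does not require locating the worst case. It carries the convexity argument familiar from the Behrens–Fisher problem (Hájek, 1962; Mickey and Brown, 1966) over to this setting.

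Section 2 fixes notation and Section 3 gives some intuition. The results are in Sections 4 and 5, and Section 6 concludes. All proofs are in Appendices A–C.

## 2 Framework

Consider the model
$$y=X\beta+u,\qquad u\sim N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),$$
where $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$ with rows $x_{i\cdot}$. We absorb the overall scale into $\Sigma$, so that $\mathfrak C_{Het}$ denotes the set of all positive definite diagonal matrices. We test $R\beta=r$ against $R\beta\ne r$, where $R\neq0$ is a row vector. Throughout,
$$0<\alpha<2\Phi(-\sqrt3),\qquad z=\Phi^{-1}(1-\alpha/2),$$
so that $z^2>3$. Write $\iota=(1,\dots,1)'$.

**Assumption 1.** $\iota=X\beta$ for some $\beta$ with $R\beta=0$.

This holds when a slope is tested in a regression with an intercept, and when two group means are compared.

Let $H=X(X'X)^{-1}X'$, $M=I_n-H$ and $\hat u=My$. Let $v$ be the unit vector in the direction of $X(X'X)^{-1}R'$. Given weights $d_i\ge1$, put
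$$D=\operatorname{diag}(d_iv_i^2),\qquad Q=MDM,\qquad \hat s(y)=(y'Qy)^{1/2}.$$
The squared robust $t$-statistic, called $T_{Het}$ in PP, is
$$T(y)=\big(v'(y-X\beta_0)\big)^2/\hat s^2(y),$$
where $\beta_0$ is any solution of $R\beta_0=r$. We set $T=0$ if $\hat s=0$. Probabilities under the null are denoted by $P_\Sigma$.

All critical values $\hat C$ considered below are measurable, scale-invariant functions of $\hat u$. We call $\hat C$ *valid* if $P_\Sigma(T\ge\hat C)\le\alpha$ for every $\Sigma\in\mathfrak C_{Het}$. The smallest valid constant is $C_\Diamond$, and we write
$$p(\Sigma)=P_\Sigma(T\ge C_\Diamond).$$
A test of size at most $\alpha$ is *inadmissible* if another such test has no smaller power at any alternative and larger power at some.

Let $h$ be the largest diagonal element of $H$. Let $\tilde h$ be the largest diagonal element of $\tilde H$, the orthogonal projection onto the column space of $\operatorname{diag}(v)X$. Let $\nu=\max_iv_i^2$ be the largest partial leverage, so that $1/n\le\nu\le h$. We summarize these quantities by
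$$\eta=\max\Big\{h,\ \tilde h,\ k\nu,\ \max_i(d_i-1)\Big\}.$$
The HC0–HC4 weights satisfy $1\le d_i\le(1-h)^{-4}$, so for them the last entry is small whenever $h$ is.

## 3 Some intuition on why the smallest size-controlling critical value can be undercut

The rejection region is $\{u'Au\ge0\}$, where $A=vv'-C_\Diamond Q$ has one positive eigenvalue. For given $\Sigma$ we can therefore write $u'Au=(\omega'u)^2-u'Bu$, with $B$ nonnegative definite and the two terms independent.

Now change the $i$-th variance by a multiple of $1/\omega_i$. The covariance of $u$ with $\omega'u$ then changes by a multiple of $\iota$, which the test ignores. Hence the two terms stay independent and the first keeps its distribution. Along such a line the rejection probability is convex, and in low-leverage designs strictly so. This pushes the worst case to the boundary of $\mathfrak C_{Het}$.

If no observation is influential, the argument survives leaving many variances unchanged. So $p(\Sigma)$ can be close to $\alpha$ only if *many* variances are close to zero. That can be detected, because many observations are then fitted almost perfectly by one coefficient vector. If the data show no such fit, we may lower the critical value. The main task is to show that the chance of being misled vanishes faster than the unused level $\alpha-p(\Sigma)$.

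## 4 An inadmissibility result

Let $\gamma=\gamma(\alpha)>0$ be the constant of Lemma A.4, and set
$$m=\lfloor\gamma/\nu\rfloor,\qquad \rho(y)=\min_{\operatorname{card}(I)=m}\ \min_{b\in\mathbb R^k}\ \max_{i\in I}|y_i-x_{i\cdot}b|.$$
Thus $\rho$ is a quantile version of the least median of squares criterion of Rousseeuw (1984). It depends on $y$ only through $\hat u$, and $\rho\le\|\hat u\|_\infty$. We read $0/0$ as $0$.

**Theorem 4.1.** *For every $0<\alpha<2\Phi(-\sqrt3)$ there is an $\eta_0>0$, depending only on $\alpha$, with the following property. If Assumption 1 holds and $\eta\le\eta_0$, then $C_\Diamond$ exists and:*

*(a) $p(\Sigma)<\alpha$ for every $\Sigma\in\mathfrak C_{Het}$.*

*(b) There is a nondecreasing function $\delta:[0,1]\to[0,C_\Diamond^{1/2})$, positive on $(0,1]$, such that*
$$\hat C=\Big(C_\Diamond^{1/2}-\delta\big(\rho/\|\hat u\|_\infty\big)\Big)^2$$
*is valid. It satisfies $\hat C\le C_\Diamond$ everywhere and $\hat C<C_\Diamond$ almost everywhere.*

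*(c) The test $\{T\ge\hat C\}$ has strictly larger power than $\{T\ge C_\Diamond\}$ at every alternative and every $\Sigma\in\mathfrak C_{Het}$. Hence the latter test is inadmissible.*

The threshold $\eta_0$ does not depend on $n$ or $k$, and the error variances are not restricted.

**Remark 4.2.** *(Confidence intervals)* Since $\hat C$ does not depend on $r$, inverting the test gives an interval with the usual center and coverage at least $1-\alpha$. It is almost surely strictly shorter than the interval based on $C_\Diamond$.

**Remark 4.3.** *(Beyond Gaussianity)* By conditioning on the scales, as in Section 7.1 of PP, a valid critical value remains valid if the errors are scale mixtures of normals.

### 4.1 Some examples

In these examples the weights are any of HC0–HC4.

**Example 4.1.** *(Two groups)* When the means of groups of sizes $n_1$ and $n_2$ are compared, $h=\tilde h=1/\min(n_1,n_2)$. The theorem applies once both groups are large enough, whatever the ratio of their sizes. This includes the balanced case.

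**Example 4.2.** *(Random regressors)* Let the rows of $X$ be i.i.d. copies of a vector $x'$ with first entry $1$, finite fourth moments and nonsingular $Exx'$. Let the first entry of $R$ be zero, put $a_0=(Exx')^{-1}R'$, and suppose $P(x'a_0=0)=0$. Then $E(x'a_0)^2xx'$ is nonsingular and $\max_i\|x_{i\cdot}\|^4=o(n)$ almost surely. The law of large numbers gives $\eta\to0$. Hence, almost surely, the size-controlled test is inadmissible given $X$ for all large $n$.

**Example 4.3.** *(Location model)* If $X=\iota$, then $\eta=O(1/n)$ but Assumption 1 fails. By Bakirov and Székely (2005), $p(I_n)=\alpha$, so no set of positive measure can be added to the rejection region. Assumption 1 therefore cannot be dropped.

## 5 A dominating critical value that is exact to any order

We now ask how much of the conservativeness can be removed. Consider a sequence of testing problems indexed by $n$.

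**Assumption 2.** Assumption 1 holds and $k$ is fixed. There is a sequence $L=L_n$ with $\log n\le L=n^{o(1)}$ such that
$$h\le L/n,\qquad \max_id_i\le1+L/n,\qquad h\cdot\operatorname{card}\{i:nv_i^2<1/L\}\to0.$$

The assumption is preserved if $L$ is replaced by a larger sequence of order $n^{o(1)}$. It holds in Example 4.1 if $\min(n_1,n_2)\ge n^{1-o(1)}$. It holds almost surely in Example 4.2 if $x$ has moments of all orders and $x'a_0$ has a bounded density. [Take $L=(nh+\log n)^3$; the cardinality above is then $O(nL^{-1/2})$.] Independent Gaussian or log-normal regressors are thus covered.

Reparametrize so that $X'X=nI_k$ and the first column of $X$ is $\sqrt n\,v$. Put $\zeta_i=(x_{i\cdot},\,n(d_i-1))$. For monomials $f$ and even $j\ge0$, define the residual moments
$$\hat\mu_{f,j}=n^{-1}\sum_if(\zeta_i)(\hat u_i/\hat s)^j.$$
Given an integer $a\ge2$, let
$$\hat t=z+\sum_{l=2}^{2a}n^{-l/2}\varphi_l(\hat\mu).\tag{1}$$
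Here the $\varphi_l$ are polynomials in finitely many of the $\hat\mu_{f,j}$. They depend only on $k$, $\alpha$ and $a$, and are constructed recursively in Lemma C.1. Finally, set
$$\mathcal E=\big\{0<\|\hat u\|_\infty\le L^5\min(\rho,\hat s)\big\},\qquad 
\hat C_a=\begin{cases}\min(C_\Diamond,\hat t^{\,2})&\text{on }\mathcal E,\\ C_\Diamond&\text{otherwise.}\end{cases}$$

Let $\mathfrak C(L)$ consist of all $\Sigma\in\mathfrak C_{Het}$ with $\max_i\sigma_i^2\le L\min_i\sigma_i^2$. Let $C_\Sigma$ be the infeasible exact critical value, defined by $P_\Sigma(T\ge C_\Sigma)=\alpha$. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decays faster than every power of $n$, uniformly over the $\Sigma$ considered.

**Theorem 5.1.** *Let $0<\alpha<2\Phi(-\sqrt3)$, let $a\geq2$ be an integer, and suppose Assumption 2 holds. Then for all sufficiently large $n$:*

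*(a) $\hat C_a\le C_\Diamond$ everywhere, and $P_\Sigma(T\ge\hat C_a)\le\alpha$ for every $\Sigma\in\mathfrak C_{Het}$.*

*(b) Uniformly over $\Sigma\in\mathfrak C(L)$,*
$$P_\Sigma(T\ge\hat C_a)\ge\alpha-2n^{-a},\qquad\text{whereas}\qquad P_\Sigma(T\ge C_\Diamond)\le\alpha-n^{-1-o(1)}.$$

*(c) Uniformly over $\Sigma\in\mathfrak C(L)$ and $\beta\in\mathbb R^k$,*
$$|\hat C_a-C_\Sigma|\le n^{-3/2+o(1)}\ \text{ w.o.p.},\qquad\text{whereas}\qquad C_\Diamond-C_\Sigma\ge n^{-1-o(1)}.$$

The inequality in Part (a) has no remainder term. Parts (a) and (b) together say that the conservativeness on $\mathfrak C(L)$ can be removed to any order without losing power at any alternative, inside or outside $\mathfrak C(L)$. No smoothness of the variances is needed, and they need not be individually estimable.

## 6 Conclusion

The smallest size-controlling critical value is the best valid constant. In low-leverage Gaussian regressions with a free intercept, and at levels below $0.083$, it is not the best valid critical value for a single restriction. In large regular designs it is dominated by a rule that also has the higher-order accuracy which small-sample corrections aim for.

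The gain in Theorem 5.1 is of second order, comparable to a correction of the degrees of freedom. We have not computed $\eta_0$ or the sample size from which that theorem applies. High-leverage designs and joint hypotheses are not covered.

## A Appendix: Auxiliary results

Here Assumption 1 is in force and $\eta$ is sufficiently small in terms of $\alpha$. The positive constants $c$ and $K$ depend only on $\alpha$ and may change from line to line. The letter $g$ denotes a standard normal variable. For a vector $x$, we write $x_I$ for $x$ with the coordinates outside $I$ set to zero. By invariance we take $y=u$ and $\beta_0=0$. Put $V=v'\Sigma v$.

We have $Qv=Q\iota=0$ and $v'\iota=0$. The definitions also give
$$\|Q\|\le2\nu,\qquad\operatorname{tr}Q\le1+\eta,\qquad Q_{ii}\ge(1-h)^2v_i^2\ge\tfrac23v_i^2,\qquad\hat s\le2\|\hat u\|_\infty.\tag{2}$$
Since $\operatorname{diag}(v)Hu$ lies in the range of $\tilde H$,
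$$\hat s(u)\ge\|(I_n-\tilde H)w\|,\qquad\text{where }w=\operatorname{diag}(v)u.\tag{3}$$

**Lemma A.1.** *Let $W_1,\dots,W_r$ be independent centered Gaussian variables, not all degenerate. For every $x>3$,*
$$P\Big(\big(\textstyle\sum W_i\big)^2\ge x\sum W_i^2\Big)<P(g^2\ge x).$$

**Proof:** We use the theorem of Bakirov and Székely (2005); see also Theorem 1 in Ibragimov and Müller (2010). It says that the two-sided one-sample $t$-test at a level $\alpha'\le2\Phi(-\sqrt3)$ has null rejection probability at most $\alpha'$ for any $N\ge2$ independent centered Gaussian observations with arbitrary variances, not all zero.

This test rejects if $(\sum W_i)^2>x_N(\alpha')\sum W_i^2$. Here $x_N=Nt^2/(N-1+t^2)$, and $t$ is Student's critical value. For $\alpha'=P(g^2\ge x)$, the usual expansion $t^2=x+x(x+1)/(2N)+O(N^{-2})$ gives
$$x_N=x-x(x-3)/(2N)+O(N^{-2}).$$
So $x_N(\alpha')<x$ for some $N\ge r$, and this persists if $\alpha'$ is slightly decreased. Now append $N-r$ zeros to the sample. ∎

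For a nonnegative definite $n\times n$ matrix $N$, let $\Pi(N)=P(g^2\ge G'NG)$, where $G\sim N(0,I_n)$ is independent of $g$. The identity $P(g^2\ge x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\vartheta)}d\vartheta$ of Craig (1991) yields
$$\Pi(N)=\frac2\pi\int_0^{\pi/2}\det\big(I_n+N/\sin^2\vartheta\big)^{-1/2}d\vartheta.\tag{4}$$

Let $C\ge3$ and $A=vv'-CQ$. Since $v'Av=1$ and $Q\succeq0$, the matrix $\Sigma^{1/2}A\Sigma^{1/2}$ has exactly one positive eigenvalue. We call $\Sigma$ *normalized* if this eigenvalue is $1$. This can always be achieved by rescaling.

**Lemma A.2.** *Let $\Sigma$ be normalized and $p=P_\Sigma(T\ge C)$. Then $A=\omega\omega'-B$ for some $\omega$ and $B\succeq0$ with $\omega'\Sigma\omega=1$ and $B\Sigma\omega=0$. With $N=B^{1/2}\Sigma B^{1/2}$ and $b=v'\Sigma\omega$, we have $p=\Pi(N)$, $\omega'\iota=0$, and*
$$1\le b^2\le V,\qquad\|\omega-bv\|^2\le2C\nu V,\qquad\max(V,2C/3)\le1+\operatorname{tr}N\le p^{-2}.$$

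**Proof:** Let $\Sigma^{1/2}\omega$ be a unit eigenvector for the eigenvalue $1$. The spectral theorem gives the decomposition and $p=\Pi(N)$.

With $y_0=\Sigma\omega$ we have $\omega=Ay_0=bv-CQy_0$. This gives $\omega'\iota=0$ and $1=b^2-Cy_0'Qy_0$. By Cauchy–Schwarz, $b^2\le V$. Hence $\|CQy_0\|^2\le C\|Q\|\,b^2\le2C\nu V$.

By (2), $1-\operatorname{tr}N=\operatorname{tr}(A\Sigma)\le(1-2C/3)V$. Since $V\ge1$ and $C\ge3$, the lower bound on $1+\operatorname{tr}N$ follows. Finally, (4) gives $p\le\det(I_n+N)^{-1/2}\le(1+\operatorname{tr}N)^{-1/2}$. ∎

The lemma shows that $2\alpha^{-2}$ is valid. As $T$ has no atoms, $C_\Diamond$ exists. Under $\Sigma=I_n$ the variables $v'u$ and $\hat s$ are independent, so Jensen's inequality gives $\alpha\ge P(g^2\ge C_\Diamond\operatorname{tr}Q)$. Therefore
$$3\le z^2/(1+\eta)\le C_\Diamond\le2\alpha^{-2}.\tag{5}$$
From now on $C=C_\Diamond$ and $p=p(\Sigma)$.

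**Lemma A.3.** *Let $\Sigma$ be normalized. Let $\Delta$ be diagonal with $|\Delta_{ii}|\le\sigma_i^2/4$, and put $\xi=\Delta\omega$. Then*
$$\alpha-p\ge\frac{p^5}{8}\operatorname{tr}(B\Delta B\Delta)-2(\omega'\xi)^2-C\xi'Q\xi.$$

**Proof:** Put $\lambda=\omega'\xi$, so that $|\lambda|\le1/4$. The matrices $\Sigma_\pm=\Sigma\pm(\Delta-\lambda\Sigma)$ belong to $\mathfrak C_{Het}$. They satisfy $\omega'\Sigma_\pm\omega=1$ and $B\Sigma_\pm\omega=\pm B\xi$. Also $B^{1/2}\Sigma_\pm B^{1/2}=N\pm F$, where $F=B^{1/2}\Delta B^{1/2}-\lambda N$.

Consider the eigenvalues of $\Sigma_\pm^{1/2}A\Sigma_\pm^{1/2}$. The Rayleigh quotient at $\Sigma_\pm^{1/2}\omega$ shows that the largest is at least $1-\xi'B\xi$. By Weyl's monotonicity theorem, the others are at least the corresponding eigenvalues of $-\Sigma_\pm^{1/2}B\Sigma_\pm^{1/2}$, whose largest eigenvalue is zero. Consequently,
$$\alpha\ge p(\Sigma_\pm)\ge P\big((1-\xi'B\xi)g^2\ge G'(N\pm F)G\big)\ge\Pi(N\pm F)-\xi'B\xi.\tag{6}$$
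The last step uses $P((1-e)g^2\ge x)\ge P(g^2\ge x)-e$ for $e,x\ge0$. This follows from concavity of the distribution function of $|g|$.

For $s\ge1$ put $F_s=s(I_n+sN)^{-1/2}F(I_n+sN)^{-1/2}$. In Frobenius norm, $\|F_s\|_F\ge\|F\|_F/(1+\|N\|)\ge p^2\|F\|_F$. By the inequality of arithmetic and geometric means,
$$\frac12\sum_\pm\det(I_n+sN\pm sF)^{-1/2}\ge\frac{\det(I_n-F_s^2)^{-1/4}}{\det(I_n+sN)^{1/2}}\ge\frac{1+p^4\|F\|_F^2/4}{\det(I_n+sN)^{1/2}}.$$
Averaging (6) over the two signs and using (4), we obtain
$$\alpha-p\ge p^5\|F\|_F^2/4-\xi'B\xi.$$
It remains to note that $\|F\|_F^2\ge\frac12\operatorname{tr}(B\Delta B\Delta)-\lambda^2p^{-4}$ and that $\xi'B\xi=\lambda^2-\xi'A\xi\le\lambda^2+C\xi'Q\xi$. ∎

Recall that $m=\lfloor\gamma/\nu\rfloor$. Let $\underline\sigma$ be the $m$-th smallest of the $\sigma_i$, and let $I_*$ index the $m$ smallest. Then
$$\rho\le\max_{i\in I_*}|u_i|.\tag{7}$$

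**Lemma A.4.** *There is a $\gamma=\gamma(\alpha)\in(0,1/16]$ such that, for $\eta$ sufficiently small, $m\ge8k$ and the following holds for every normalized $\Sigma$ with $p\ge\alpha/2$.*

*(a) Let $0<\tau\le\sqrt\nu$. Suppose that at most $2m$ indices $i$ satisfy all of $\sigma_i\ge\underline\sigma$, $Q_{ii}>0$ and $|\omega_i|<\tau$. Then $\alpha-p\ge c\tau^2\underline\sigma^4$.*

*(b) $\alpha-p\ge c_X\underline\sigma^4$, where $c_X>0$ depends on the testing problem but not on $\Sigma$.*

*Both conclusions remain true after $\Sigma$ is rescaled so that $V=1$.*

**Proof:** The last claim is immediate from $V\ge1$. The constants $c$ and $K$ below do not depend on $\gamma$. We choose $\gamma$ first and then $\eta$; since $k\nu\le\eta$, we may assume $m\ge8k$. Lemma A.2 and (5) give
$$1\le|b|\le K,\qquad\|\omega-bv\|^2\le K\nu.\tag{8}$$

(a) We first bound $B$ from below. Let $P$ be the orthogonal projection onto $D^{1/2}\operatorname{span}(X,y_0)$, where $y_0=\Sigma\omega$. For any $x\in\mathbb R^n$, the vector $x^*=x-(v'x/b)y_0$ is orthogonal to $v$. Since $By_0=0$,
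$$x'Bx=x^{*\prime}Bx^*\ge-x^{*\prime}Ax^*=C\|D^{1/2}Mx^*\|^2\ge C\|(I_n-P)D^{1/2}x\|^2.$$
The map $B\mapsto\operatorname{tr}(B\Delta B\Delta)$ is monotone on nonnegative definite matrices. So, for diagonal $\Delta$,
$$\operatorname{tr}(B\Delta B\Delta)\ge C^2\operatorname{tr}\big[((I_n-P)D\Delta)^2\big]\ge C^2\sum_i(1-2P_{ii})d_i^2v_i^4\Delta_{ii}^2.\tag{9}$$

Let $I$ collect the indices with $\sigma_i<\underline\sigma$, those with $P_{ii}>1/4$, and the exceptional indices of the hypothesis. Since $\operatorname{tr}P\le k+1$, we have $\operatorname{card}(I)\le4m$. Put $J=\{i\notin I:Q_{ii}>0\}$.

If $Q_{ii}=0$, then the $i$-th column of $Q$ vanishes and $v_i=\omega_i=0$. Therefore
$$Q\iota_J=-Q\iota_I,\qquad\omega'\iota_J=-\omega'\iota_I,\qquad\|v_J\|^2\ge1-4\gamma.$$
By (8), $1/2\le\|\omega_J\|\le\|\omega\|\le K$. Hence $t=\omega'\iota_J/\|\omega_J\|^2$ satisfies $|t|\le K\sqrt m$.

Define
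$$\Delta_{ii}=\kappa\,(1/\omega_i-t)\ \text{ for }i\in J,\qquad\Delta_{ii}=0\ \text{ otherwise},\qquad\kappa=\tau\underline\sigma^2/8.$$
For small $\gamma$ we have $\tau|t|\le K\sqrt\gamma\le1$, and so $|\Delta_{ii}|\le\sigma_i^2/4$. Now $\xi=\kappa(\iota_J-t\omega_J)$ satisfies $\omega'\xi=0$ and
$$\xi'Q\xi\le2\nu\kappa^2\|\iota_I+t\omega_J\|^2\le K\gamma\kappa^2.$$
On the other hand, (9), the triangle inequality and Cauchy–Schwarz give
$$\operatorname{tr}(B\Delta B\Delta)^{1/2}\ge\Big(\sum_{i\in J}v_i^4\Delta_{ii}^2\Big)^{1/2}\ge\kappa\Big(\frac{\|v_J\|^2}{\|\omega_J\|}-|t|\sqrt\nu\Big)\ge\kappa\,(c-K\sqrt\gamma).$$
For $\gamma$ small enough, Lemma A.3 yields $\alpha-p\ge c\kappa^2$.

(b) Suppose some $i$ satisfies the three conditions in (a). Apply Lemma A.3 with $\Delta_{ii}=\underline\sigma^2/4$ as the only nonzero entry. Since $B_{ii}\ge CQ_{ii}-v_i^2\ge Q_{ii}$, we get
$$\alpha-p\ge\frac{\underline\sigma^4}{16}\big(cQ_{ii}^2-2\tau^4-C\tau^2Q_{ii}\big).$$
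Fix $\tau\le\sqrt\nu$ so small that the bracket is positive for every $i$ with $Q_{ii}>0$. This choice does not depend on $\Sigma$. If no $i$ satisfies the three conditions, Part (a) applies. ∎

**Lemma A.5.** *For each integer $r\ge1$ there are $c_r\in(0,\alpha/2]$ and $K_r$, depending only on $r$ and $\alpha$, with the following property. If $\eta\le c_r$, $V=1$ and $\alpha-p\le c_r$, then for every $\ell>0$*
$$P_\Sigma(\|\hat u\|_\infty\le\ell\rho)\le\big(K_r\,\ell\,\underline\sigma\sqrt{\log n}\big)^r.$$

**Proof:** Let $S$ index the $r$ largest variances. Since $m\le\gamma n$ and $n\ge1/\eta$, we may take $S$ disjoint from $I_*$.

We claim that $\min_{i\in S}\sigma_i^2\ge c_r$ if $c_r$ is small enough. Otherwise there is a sequence of problems and matrices $\Sigma$ with $V=1$, $\eta\to0$, $p\to\alpha$ and $\max_{i\notin S}\sigma_i^2\to0$. Then $E\|w_{S^c}\|^2\to0$ and $v'u=\iota'w_S+o_P(1)$. By (3),
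$$\hat s\ge(1-r\eta)^{1/2}\|w_S\|-\|w_{S^c}\|.$$
Along a subsequence, $(w_i)_{i\in S}$ converges in distribution to a vector $W$ of independent centered Gaussian variables whose variances sum to $1$. By (5) and the portmanteau theorem, $\alpha\le P(|\sum W_i|\ge z\|W\|)$. This contradicts Lemma A.1.

If $r\eta\le1/2$, the principal submatrix $M_{SS}$ has no eigenvalue below $1/2$. So, given $u_{S^c}$, the vector $(\hat u_i)_{i\in S}$ is Gaussian with covariance matrix at least $c_rI_r/4$. Its density is therefore bounded in terms of $r$ and $\alpha$. By (7), the probability in question is at most a constant times $\ell^rE\max_{i\in I_*}|u_i|^r$. The usual moment bound for Gaussian maxima completes the proof. ∎

**Lemma A.6.** *For every $\Sigma\in\mathfrak C_{Het}$, every index $j$, every $t\in[0,2/\alpha]$ and every $x>0$,*
$$P_\Sigma\Big(\big||v'u|-t\hat s\big|\le x\ \Big|\ u_j\Big)\le7x/\underline\sigma.$$

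**Proof:** Let $J=\{i\ne j:\sigma_i\ge\underline\sigma\}$, so that $\|v_J\|^2\ge1-m\nu\ge1/2$. Write $u=u^*+Wv_J$ with $W=v_J'\Sigma^{-1}u/v_J'\Sigma^{-1}v_J$. Then $W$ is independent of $u^*$ and has variance at least $\underline\sigma^2$. Moreover, $u_j=u_j^*$.

The function $\hat s$ is a seminorm with $\hat s(v_J)\le\sqrt{2\nu}$. So, for fixed $u^*$, each of the two functions $\pm v'u-t\hat s(u)$ is monotone in $W$, with slope at least $1/2-t\sqrt{2\nu}\ge1/4$ in absolute value. The event thus confines $W$ to a set of length at most $16x$. ∎

## B Appendix: Proofs for Section 4

**Proof of Theorem 4.1:** Choose $\eta_0\le c_5$ so small that Appendix A applies. Existence of $C_\Diamond$ was shown there, and Part (a) follows from Lemma A.4(b).

We next prove Part (b). Fix the testing problem and scale $\Sigma$ so that $V=1$. For integers $j\ge1$ and for $x>0$ put
$$E_j=\{\|\hat u\|_\infty\le j\rho\},\qquad E_j(x)=E_j\cap\{|T^{1/2}-C^{1/2}|\le x\}.$$
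We claim that there is a $\delta_j>0$ such that
$$P_\Sigma(E_j(\delta_j))\le2^{-j}(\alpha-p(\Sigma))\qquad\text{for all }\Sigma\in\mathfrak C_{Het}.\tag{10}$$

If $\alpha-p\le c_5$, Lemmas A.4(b) and A.5 give
$$P_\Sigma(E_j)\le\big(K_5j\sqrt{\log n}\big)^5\big((\alpha-p)/c_X\big)^{5/4}.$$
Hence there is an $\epsilon_j>0$ such that the inequality in (10) holds whenever $\alpha-p\le\epsilon_j$, whatever the value of $\delta_j$.

For the remaining $\Sigma$, note that $\hat s\le2j\max_{i\in I_*}|u_i|$ on $E_j$, by (2) and (7). Lemma A.6 therefore gives, for all $\Sigma$ and all $t>0$,
$$P_\Sigma(E_j(x))\le2m\Phi(-t)+14jtx.$$
Choosing first $t$ and then $x=\delta_j$ makes this at most $2^{-j}\epsilon_j$. This proves (10).

We may take the $\delta_j$ to be decreasing and less than $C^{1/2}$. Set $\delta(0)=0$ and $\delta(x)=\delta_{\lceil1/x\rceil}$ for $0<x\le1$. Then $\{\hat C\le T<C\}\subseteq\bigcup_jE_j(\delta_j)$. Summing (10) gives
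$$P_\Sigma(T\ge\hat C)\le p+(\alpha-p)=\alpha.$$
Since $m>k$, the set $\{\rho=0\}$ is a finite union of proper subspaces. So $\hat C<C$ almost everywhere.

For Part (c), adding multiples of $v$ to $y$ leaves $\hat s$ and $\hat C$ unchanged. If $\hat s>0$, it moves $T$ continuously through $[0,\infty)$. By Fubini's theorem, $\{\hat C\le T<C\}$ has positive Lebesgue measure. It therefore has positive probability at every alternative. ∎

## C Appendix: Proofs for Section 5

Assumption 2 is now in force and $n$ is large. We use the coordinates of Section 5, so that $\|x_{i\cdot}\|^2\le L$ and $v_i=x_{i1}/\sqrt n$. We scale $\Sigma$ so that $V=1$, and write $\bar\sigma=\max_i\sigma_i\ge1$. Note that $\underline\sigma^2\le2$, since $V\ge(1-m\nu)\underline\sigma^2$. All order symbols are uniform in $\Sigma$.

The rows with $nv_i^2\ge1/L$ contribute at least $nI_k/2$ to $X'X$. Hence $\sum_iv_i^2x_{i\cdot}'x_{i\cdot}\succeq I_k/(2L)$ and $\tilde h\le2L^3/n$. Thus $\eta\to0$ and Appendix A applies. We record two consequences.

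First, take $\tau=\frac12(nL)^{-1/2}$ in Lemma A.4(a). Only $o(1/h)=o(m)$ indices have $|v_i|<2\tau$. By (8), at most $K\nu/\tau^2=O(L^2)=o(m)$ others have $|\omega_i|<\tau$. Therefore
$$\alpha-p(\Sigma)\ge\min\big\{\alpha/2,\ c\underline\sigma^4/(nL)\big\}\qquad\text{for all }\Sigma\in\mathfrak C_{Het}.\tag{11}$$

Second, let $e$ be a unit vector in the range of $\tilde H$, so that $e_i^2\le\tilde h$. Conditionally on the $|w_i|$, Hoeffding's inequality gives $P_\Sigma\big((e'w)^2>2\tilde h\log n\,\|w\|^2\big)\le2/n$. By (3), it follows that $\hat s^2\ge(1-2k\tilde h\log n)\|w\|^2$ with probability at least $1-2k/n$. For $x\ge z^2$, Lemma A.1 then gives
$$P_\Sigma(T\ge x)\le P\big(g^2\ge x(1-2k\tilde h\log n)\big)+2k/n.$$
Together with (5) this shows that
$$|C_\Diamond-z^2|\le n^{-1+o(1)}.\tag{12}$$

Put $\mu_{f,j}=n^{-1}\sum_if(\zeta_i)Eu_i^j$, which vanishes for odd $j$. Write $O^*(x)$ for a quantity bounded in absolute value by $(L\bar\sigma)^{K'}x$, where $K'$ depends only on $k$, $\alpha$ and $a$. Let $\phi$ be the standard normal density.

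**Lemma C.1.** *There are $\theta>0$ and polynomials $\varphi_2,\dots,\varphi_{2a}$, depending only on $k$, $\alpha$ and $a$, such that the following holds uniformly over all $\Sigma$ with $\bar\sigma\le n^\theta$. Here $\hat t$ is given by (1), and $t_\Sigma=z+\varphi_2(\mu)/n$.*

*(a) $P_\Sigma(T^{1/2}\ge\hat t)=\alpha-n^{-a}+O^*(n^{-a-1/2})$.*

*(b) W.o.p., $\hat t=t_\Sigma+O^*(n^{-3/2})$ and $\hat s=1+O^*(n^{-1/2})$.*

*(c) For nonrandom $t$ with $|t-z|\le n^{-3/4}$,*
$$P_\Sigma(T^{1/2}\ge t)=\alpha-2\phi(z)(t-t_\Sigma)+O^*(n^{-3/2}).$$

**Proof:** Only finitely many terms $O^*(1)$ occur below. We take $\theta$ so small that all are at most $n^{1/6}$. Put $\varepsilon=n^{-1/2}$ and
$$Z_{f,j,l}=\varepsilon\sum_if(\zeta_i)\sigma_i^{2l}(u_i^j-Eu_i^j).$$
Let $\mathcal P$ be the class of polynomials in $\varepsilon$, the $\mu_{f,j}$ and the $Z_{f,j,l}$, with coefficients not depending on $n$, $X$ or $\Sigma$. It has three properties.

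(i) *The expectation of an element of $\mathcal P$ is a polynomial in $\varepsilon$ and $\mu$.* By Gaussian scaling, a joint cumulant of $r\ge2$ of the $Z$'s is a constant multiple of $\varepsilon^{r-2}\mu_{f,j}$. Here $f$ is the product of their monomials and $j$ is the sum of their values of $j+2l$.

(ii) *Each element is $O^*(1)$, both in mean square and w.o.p.* The first claim follows from (i). The second follows because a polynomial $Y$ of degree $d$ in Gaussian variables satisfies $P(|Y|>t\|Y\|_2)\le\exp(-c_dt^{2/d})$ for $t\ge2$, with $c_d>0$ depending only on $d$ (Janson, 1997, Theorem 6.7).

(iii) *$\mathcal P$ is closed under the derivative $\partial$ with respect to $u$ in the direction $\Sigma v$.* Indeed, $\partial Z_{f,j,l}$ equals $j\varepsilon Z_{fx_1,j-1,l+1}$ plus a constant multiple of $\mu_{fx_1,j+2l+1}$.

We now expand the threshold. Since $\hat u_i=u_i-\varepsilon\sum_{q=1}^kx_{iq}Z_{x_q,1,0}$,
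$$n^{-1}\sum_if(\zeta_i)\hat u_i^j\in\mu_{f,j}+\varepsilon\mathcal P,\qquad\hat s^2\in1+\varepsilon Z_{x_1^2,2,0}+\varepsilon^2\mathcal P.$$
With (ii), this gives Part (b) for any choice of the $\varphi_l$. Expanding the powers of $\hat s$ in Taylor series, we find $Y\in\mathcal P$ such that w.o.p.
$$\hat t\,\hat s=z+\varepsilon Y+O^*(\varepsilon^{2a+1}),\qquad Y\in\tfrac z2Z_{x_1^2,2,0}+\varepsilon\mathcal P.\tag{13}$$
The contribution of $\varphi_l$ to $\varepsilon Y$ lies in $\varepsilon^l\varphi_l(\mu)+\varepsilon^{l+1}\mathcal P$.

Next we integrate out the numerator. Put $g=v'u=Z_{x_1,1,0}$ and $u^\circ=u-g\Sigma v$. Then $g$ is standard normal and independent of $u^\circ$. Define
$$\chi(x)=Y(u^\circ+x\Sigma v)=\sum_{i\ge0}(x-g)^i\,\partial^iY/i!.$$
This is a polynomial in $x$. Its coefficients are functions of $u^\circ$, and by (iii) they belong to $\mathcal P$.

By (ii), w.o.p. the map $x\mapsto x-\varepsilon\chi(x)$ has derivative in $[1/2,3/2]$ on $[-\log n,\log n]$. The equation $x=z+\varepsilon\chi(x)$ then has a unique solution $x_0$ in this interval. Since $|g|\le\log n$ w.o.p., conditioning on $u^\circ$ and using (13) gives
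$$P_\Sigma(g\ge\hat t\hat s)=E\,\Phi(-x_0)+O^*(\varepsilon^{2a+1}).$$
[On the exceptional event we set $x_0=z$.]

Iterate $x\mapsto z+\varepsilon\chi(x)$ from $z$ a total of $2a$ times, and expand $\Phi$ about $-z$. This shows that, w.o.p. and up to $O^*(\varepsilon^{2a+1})$, the variable $\Phi(-x_0)$ equals an element of
$$\alpha/2-\varepsilon\phi(z)\chi(z)+\varepsilon^2\mathcal P.$$
By (ii) and Cauchy–Schwarz, the exceptional event is negligible when expectations are taken. Moreover, $\hat t\hat s$ is even in $u$ and is positive w.o.p. So (i) yields polynomials $\psi_l$ with
$$P_\Sigma(T^{1/2}\ge\hat t)=\alpha+\sum_{l=1}^{2a}\varepsilon^l\psi_l(\mu)+O^*(\varepsilon^{2a+1}).\tag{14}$$
We write the $\psi_l$ in terms of the $\mu_{f,j}$ with $j$ even.

We have $\psi_1=0$, because
$$E(Z_{x_1^2,2,0}\mid g=z)=\varepsilon(z^2-1)\mu_{x_1^4,4}/3.$$
By the observation following (13), for $l\ge2$ the polynomial $\psi_l$ equals $-2\phi(z)\varphi_l$ plus a polynomial determined by $\varphi_2,\dots,\varphi_{l-1}$. We can therefore choose the $\varphi_l$ successively so that $\psi_2=\dots=\psi_{2a-1}=0$ and $\psi_{2a}=-1$. This proves Part (a).

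For Part (c), repeat the derivation with $z$ replaced by $t$ and all $\varphi_l$ set to zero. Uniformly for $t$ near $z$, this gives
$$P_\Sigma(T^{1/2}\ge t)=2\Phi(-t)+2\phi(t)\psi(t,\mu)/n+O^*(n^{-3/2}),$$
where $\psi$ is a polynomial. By construction $\psi(z,\cdot)=\varphi_2$. Expanding in $t-z$ completes the proof. ∎

**Proof of Theorem 5.1:** Decrease $\theta$, if necessary, so that $\theta\le1/10$ and the factors $O^*(1)$ in Lemma C.1 are at most $n^{1/6}$. Put $\theta'=\theta/5$, and fix an integer $r>4+1/\theta'$.

We first prove Part (a). Let $\mathcal A=\{\hat C_a\le T<C\}$ be the set of additional rejections. Validity at $\Sigma$ is equivalent to $P_\Sigma(\mathcal A)\le\alpha-p$.

On $\mathcal E$, the moments $\hat\mu_{f,j}$ in (1) are bounded by a power of $L$. Together with (12), this shows that $\mathcal A\subseteq\mathcal E\cap\{|T^{1/2}-z|\le n^{-1+o(1)}\}$.

Let $j$ satisfy $\sigma_j=\bar\sigma$. W.o.p. we have $\max_{i\in I_*}|u_i|\le\underline\sigma\log n$ and $|(Hu)_j|\le\bar\sigma\sqrt h\log n$. If in addition $\mathcal A$ occurs, then (7) gives $\|\hat u\|_\infty\le L^6\underline\sigma$. It follows that
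$$|u_j|\le n^{o(1)}\big(\underline\sigma+\bar\sigma/\sqrt n\big),\qquad\big||v'u|-z\hat s\big|\le n^{-1+o(1)}\underline\sigma.$$
By Lemma A.6, for every $\Sigma\in\mathfrak C_{Het}$,
$$P_\Sigma(\mathcal A)\le n^{-1+o(1)}\big(\underline\sigma/\bar\sigma+n^{-1/2}\big).\tag{15}$$

This settles all $\Sigma$ with $\alpha-p\ge c_r$. For the others, Lemma A.5 applies, and (11) gives $\alpha-p\ge n^{-1-o(1)}\underline\sigma^4$. We distinguish three cases.

*Case 1: $\underline\sigma\le n^{-\theta'}$.* By Lemma A.5,
$$P_\Sigma(\mathcal A)\le P_\Sigma(\mathcal E)\le n^{o(1)}\underline\sigma^r\le n^{-(r-4)\theta'+o(1)}\underline\sigma^4.$$
This is at most $\alpha-p$, because $(r-4)\theta'>1$.

*Case 2: $\underline\sigma>n^{-\theta'}$ and $\bar\sigma>n^\theta$.* By (15), $P_\Sigma(\mathcal A)\le n^{-1-5\theta'+o(1)}$, whereas $\alpha-p\ge n^{-1-4\theta'-o(1)}$.

*Case 3: $\underline\sigma>n^{-\theta'}$ and $\bar\sigma\le n^\theta$.* In view of (12), Lemma C.1(c) applies with $t=C^{1/2}$. It gives
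$$2\phi(z)\big(C^{1/2}-t_\Sigma\big)=\alpha-p+O^*(n^{-3/2}).\tag{16}$$
Here $\alpha-p\ge n^{-1.1}$, while the remainders in (16) and in the expansion of $\hat t$ in Lemma C.1(b) are at most $n^{-4/3}$. So w.o.p. $0<\hat t<C^{1/2}$, and then $\hat C_a\ge\hat t^{\,2}$ whether or not $\mathcal E$ occurs. Lemma C.1(a) now gives
$$P_\Sigma(T\ge\hat C_a)\le\alpha-n^{-a}+o(n^{-a})\le\alpha.$$
This proves Part (a).

We next prove Parts (b) and (c). For $\Sigma\in\mathfrak C(L)$ we have $L^{-1}\le\sigma_i^2\le L$. So Lemma C.1 applies with $O^*(1)\le n^{o(1)}$. By (11), $\alpha-p\ge c/(nL^3)$, which is the second claim in Part (b). As in Case 3, it follows that $0<\hat t<C^{1/2}$ w.o.p.

We show that $\mathcal E$ also holds w.o.p. We have $0<\|\hat u\|_\infty\le L^2$ and $\hat s\ge1/2$ w.o.p. It thus suffices to bound $P_\Sigma(\rho\le L^{-3})$.

If $\rho\le L^{-3}$, then for some set $I$ of $m$ indices, $(u_i)_{i\in I}$ lies within Euclidean distance $\sqrt m\,L^{-3}$ of a fixed subspace of dimension $k$. Project on the orthogonal complement, which has dimension $m-k\ge m/2$. Bounding the Gaussian density by its maximum shows that this has probability at most $(KL^{-5/2})^{m/2}$. There are at most $(en/m)^m\le(KL)^m$ sets $I$. Hence
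$$P_\Sigma(\rho\le L^{-3})\le(KL^{-1/4})^m\le2^{-m},$$
and $m\ge n^{1-o(1)}$.

Thus $\hat C_a=\hat t^{\,2}$ w.o.p., and the first claim in Part (b) follows from Lemma C.1(a).

Finally, Lemma C.1(c) and monotonicity give $C_\Sigma^{1/2}=t_\Sigma+O^*(n^{-3/2})$. Part (c) follows from this, Lemma C.1(b) and (16), since the distribution of $\hat C_a$ does not depend on $\beta$. ∎
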